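# EXACT MINIMAX RISKS FOR DENSITY ESTIMATION AT A POINT WITH BIASED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Mao (1996) found the asymptotic minimax mean squared error among kernel estimates of a compactly supported density at an interior point $x$ under selection bias. They assumed local smoothness $\alpha\le1$ and a weight that is bounded away from zero and infinity and has one-sided limits at $x$. We determine the asymptotic minimax risk among all estimates, for every $\alpha>0$ and every bounded, almost everywhere positive weight that is bounded away from zero near $x$. The constant is the value of an estimation problem with Gaussian and Poisson observations. In general it is not given in closed form, and for irregular weights the limits are taken along subsequences. In the setting of Wu and Mao it equals their constant times a factor in $[4/5,1)$ that depends only on $\alpha$ and is at most $155/156$ when $\alpha=1$. For $\alpha\le1$ and weights in our class with one-sided limits at $x$, this formula holds if and only if the set where the weight is at most $\tau$ has measure $o(\tau^{\alpha/(\alpha+1)})$.

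*Key words and phrases:* Density estimation, minimax mean squared error, nonlinear estimate, limit experiment, Poisson process, selection biased data.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations on a compact interval $[a,b]$ with common density

$$w(t)f(t)/\mu_f,\qquad \mu_f=\int_a^b w(t)f(t)\,dt. \tag{1.1}$$

The weight $w$ is known, and the density $f$ is to be estimated at a point $x\in(a,b)$. Jones (1991) proposed the estimate

$$\hat f_n(x)=\frac1{nh\hat\nu_n}\sum_{i=1}^n\frac1{w(X_i)}K\Big(\frac{x-X_i}h\Big),\qquad \hat\nu_n=\frac1n\sum_{i=1}^n\frac1{w(X_i)}. \tag{1.2}$$

The earlier estimate of Bhattacharyya *et al.* (1988) has $w(x)$ in place of $w(X_i)$ in the first sum.

Fix $C>0$ and $\alpha>0$, and let $\mathcal P$ be the space of polynomials of degree less than $\alpha$. Let $\mathcal F$ be the family of densities $f$ on $[a,b]$ such that

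$$|f(t)-P_f(t)|\le C|t-x|^\alpha,\qquad a\le t\le b, \tag{1.3}$$

for some, necessarily unique, $P_f\in\mathcal P$. Put $V=\sup_{f\in\mathcal F}f(x)\mu_f$.

For $\alpha\le1$ this is the family studied by Wu and Mao (1996), who extended the length biased case treated by Wu (1995). They assume that $w$ is bounded away from zero and infinity and has right and left limits $w_+$ and $w_-$ at $x$. Their Theorem 3.1 states that the maximum mean squared error of (1.2), with the best kernel and bandwidth, is $(L+o(1))n^{-2\alpha/(2\alpha+1)}$, where

$$L=\frac{C^{2/(2\alpha+1)}}{2\alpha+1}\left[\frac{(\alpha+1)(2\alpha+1)V}{\alpha(w_++w_-)}\right]^{2\alpha/(2\alpha+1)}. \tag{1.4}$$

It also states that the estimate of Bhattacharyya *et al.* does no better.

Less is known when arbitrary estimates are allowed. For direct samples, Sacks and Ylvisaker (1981) found optimal kernels, and Donoho and Liu (1991) showed that the best linear estimates are within a factor $1.25$ of minimax. Sacks and Strawderman (1982) showed that linear minimax estimates in such problems can be improved by nonlinear ones. The connection with white noise and its scaling properties were developed by Low (1992) and Donoho and Low (1992). For pointwise regression, Young (2026) gives bounds within a constant factor in fixed dimension, and the exact constant as the dimension tends to infinity. For biased samples, Efromovich (2004) obtained the exact constant under integrated squared error on Sobolev classes.

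Our purpose is to find the exact asymptotic behavior of

$$\rho_n=\inf_{T}\sup_{f\in\mathcal F}E_f[T-f(x)]^2,$$

where the infimum is over all estimates. We allow any $\alpha>0$ and any bounded, almost everywhere positive weight that is bounded away from zero near $x$.

The results have three main features. First, Theorem 3.1 identifies every limit point of the suitably normalized $\rho_n$, with no further condition on $w$. The limit problem combines white noise, which comes from the observations near $x$, with a Poisson process, which comes from the few observations where $w$ is small.

Second, under the conditions of Wu and Mao the minimax constant is $\kappa L$, where $\kappa<1$ depends only on $\alpha$. Hence neither kernel estimate is asymptotically minimax. For $\alpha\le1$ and weights with one-sided limits at $x$, Theorem 3.2 gives a necessary and sufficient condition on the small values of $w$ for this formula to persist.

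Third, Theorem 3.3 gives the limit when $w$ has stronger zeros of power type. The theorems thus cover all size biased models $w(t)=t^\gamma$, $\gamma>0$, on $[0,b]$.

The constants are in general characterized by a variational problem, and we do not have a closed form for $\kappa$. The lower bound uses convergence of experiments (Le Cam (1986)). The inequality $\kappa\ge4/5$ is the hardest subproblem argument of Donoho and Liu, and the proof of $\kappa<1$ follows the idea of Sacks and Strawderman of adding a small nonlinear term. Slow rates and non-Gaussian limits caused by large inverse weights are familiar from inverse probability weighting; see Khan and Tamer (2010) and Ma and Wang (2020).

Section 2 contains the assumptions and two lemmas. The limit problem and the theorems are in Section 3. Section 4 compares several weights and estimates, and Section 5 proves the theorems.

## 2. Preliminary results

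The first assumption is in force throughout. The second is used only where it is mentioned.

**ASSUMPTION A.** The weight $w$ is measurable, bounded and almost everywhere positive on $[a,b]$, and it is bounded away from zero on a neighborhood of $x$.

**ASSUMPTION B.** The limits $w_+=\lim_{h\downarrow0}h^{-1}\int_x^{x+h}w$ and $w_-=\lim_{h\downarrow0}h^{-1}\int_{x-h}^xw$ exist.

Set $w=1$ outside $[a,b]$, and write

$$h_n=n^{-1/(2\alpha+1)},\qquad e_n=h_n^\alpha,\qquad w_n(v)=w(x+h_nv).$$

Then $nh_ne_n^2=1$. Given $s_n>0$, put $z_n(t)=ns_nw(t)$. Define a finite measure $M_n$ on the compact space $\mathcal X=[0,\infty]\times[a,b]$, with points $(z,t)$, by

$$\int\varphi\,dM_n=\int_a^b\frac{\varphi(z_n(t),t)}{s_n(1+z_n(t))}\,dt. \tag{2.1}$$

We call $s_n$ a *scale with limit* $(c,w_0,M)$ along an infinite set of sample sizes if, along that set,

$$s_n\to0,\qquad e_n/s_n\to c<\infty,\qquad w_n\to w_0\ \text{ weak* in }L_\infty(\mathbb R),\qquad M_n\to M\ \text{ weakly},$$

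with $M$ finite. In that case $ns_n^2\to\infty$, and $w_0$ is bounded away from zero and infinity. Moreover,

$$\int_{[a,b]\cap\{w>\tau\}}\frac{dt}{s_n(1+z_n(t))}\le\frac{b-a}{ns_n^2\tau}, \tag{2.2}$$

so $M$ has no mass near $t=x$. Under Assumption B, $w_n$ converges weak* to

$$w_0=w_+1_{(0,\infty)}+w_-1_{(-\infty,0)}. \tag{2.3}$$

The total mass of $M_n$ is $\Psi_n(s_n)$, where

$$\Psi_n(s)=\int_a^b\frac{dt}{s(1+nsw(t))}.$$

This function decreases continuously from $\infty$ to $0$. Let $d_n$ be the root of $\Psi_n(s)=1$.

**LEMMA 2.1.** (a) *The family $\mathcal F$ is uniformly bounded, and $\Theta=\{(P_f,\mu_f):f\in\mathcal F\}$ is a compact subset of $\mathcal P\times(0,\infty)$.*

(b) *Every infinite set of sample sizes has an infinite subset along which $s_n=\max(e_n,d_n)$ is a scale. Its limit satisfies $c>0$ or $M\ne0$.*

PROOF. (a) Since $\int_a^b|P_f|\le1+C(b-a)^{\alpha+1}$, both $P_f$ and $f$ are uniformly bounded. Any sequence in $\mathcal F$ has a subsequence along which the polynomials converge to some $P$ and the densities converge weak*. The limit density satisfies (1.3) almost everywhere. Redefining it as $P(t)+C|t-x|^\alpha\ge0$ on a null set gives a member of $\mathcal F$. Finally, $\mu_f>0$ for every density $f$.

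(b) For fixed $s$, dominated convergence gives $\Psi_n(s)\to0$, so $d_n\to0$. The numbers $e_n/s_n$ and $M_n(\mathcal X)$ are at most one, and one of them equals one. The claim follows from weak compactness. □

**LEMMA 2.2.** *Let the law of the observations depend on $n$, and let $\varphi_n$ be real functions with $nE\varphi_n^2=O(1)$ and $n(E\varphi_n)^2\to0$. Then*

$$E\exp\Big\{i\sum_{j=1}^n[\varphi_n(X_j)-E\varphi_n]\Big\}=\exp\big\{nE[e^{i\varphi_n}-1-i\varphi_n]\big\}+o(1).$$

PROOF. Put $y_n=Ee^{i\varphi_n}-1$. Then $|y_n|\le|E\varphi_n|+E\varphi_n^2$, so $n|y_n|^2\to0$ and $n\log(1+y_n)=ny_n+o(1)$. □

*Remark 2.1.* Apply the lemma to linear combinations. Centered sums formed from functions with disjoint supports are then asymptotically independent. If the functions tend to zero uniformly and the covariances converge, the limit is normal. Counts in disjoint sets with convergent means have independent Poisson limits.

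## 3. Minimax risks

Fix a limit $(c,w_0,M)$, and let $d\Lambda=(1+z)\,dM$ on $\{z<\infty\}$. For $\xi=(P,\mu)\in\Theta$ put

$$p=P(x),\qquad l(t)=(P(t)-C|t-x|^\alpha)_+,\qquad u(t)=P(t)+C|t-x|^\alpha.$$

The limit problem at $\xi$ has two unknown measurable functions. The first is a function $g=Q+r$ on $\mathbb R$, with $Q\in\mathcal P$ and $|r(v)|\le C|v|^\alpha$. The second is a function $\eta(z,t)$ with $l(t)\le\eta(z,t)\le u(t)$. There are two independent observations:

- a Gaussian process $Y(\varphi)$, indexed by bounded measurable functions of bounded support, with mean $\int\varphi gw_0$ and covariance $p\mu\int\varphi_1\varphi_2w_0$;
- a Poisson process $N$ on $\{z<\infty\}$ with intensity measure $\mu^{-1}z\eta\,d\Lambda$.

Call the pair $(g,\eta)$ *local* if $g$ has bounded support and, for some finite $z_0$, $\eta=u$ on $\{z>z_0\}$. For a local pair the quantity to be estimated is

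$$\vartheta=c\,g(0)+p\int(u-\eta)\,d\Lambda. \tag{3.1}$$

Let $\Gamma_0(\xi)$ be the supremum of the Bayes risks for $\vartheta$, under squared error, over priors supported on finitely many local pairs. Define

$$\Gamma_\infty(\xi)=p^2\mu\int_{\{z=\infty\}}u\,dM,\qquad \Gamma(c,w_0,M)=\sup_{\xi\in\Theta}\,[\Gamma_0(\xi)+\Gamma_\infty(\xi)]. \tag{3.2}$$

**THEOREM 3.1.** *Let $\alpha>0$ and suppose that Assumption A holds. Along any set of sample sizes on which $s_n$ is a scale with limit $(c,w_0,M)$,*

$$\lim s_n^{-2}\rho_n=\Gamma(c,w_0,M)<\infty.$$

*The limit is positive if $c>0$ or $M\ne0$. In particular, $\rho_n/\max(e_n,d_n)^2$ stays between two positive constants for large $n$, and all its limit points are given by (3.2).*

To compare this with (1.4), let Assumption B hold and take $w_0$ as in (2.3). For any $\alpha>0$ define

$$I=\min_{Q\in\mathcal P,\ Q(0)=1}\int(|Q(v)|-|v|^\alpha)_+^2w_0(v)\,dv,\qquad L=\frac{C^{2/(2\alpha+1)}}{2\alpha+1}\Big(\frac{2\alpha V}I\Big)^{2\alpha/(2\alpha+1)}. \tag{3.3}$$

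This is a weighted form of the extremal problem behind the kernels of Sacks and Ylvisaker (1981). For $\alpha\le1$ we have $I=2\alpha^2(w_++w_-)/[(\alpha+1)(2\alpha+1)]$, so (3.3) agrees with (1.4). Let $D(\tau)$ be the Lebesgue measure of $\{t\in[a,b]:w(t)\le\tau\}$.

**THEOREM 3.2.** *Suppose that Assumptions A and B hold. There is a constant $\kappa\in[4/5,1)$, depending only on $\alpha$ and $w_+/w_-$, with the following properties.*

(a) *If*

$$D(\tau)=o(\tau^{\alpha/(\alpha+1)})\quad\text{as }\tau\downarrow0, \tag{3.4}$$

*then*

$$\lim_{n\to\infty}n^{2\alpha/(2\alpha+1)}\rho_n=\kappa L. \tag{3.5}$$

(b) *If $\alpha\le1$, then $\kappa$ depends only on $\alpha$, and (3.4) is necessary for (3.5). When (3.4) fails, the upper limit in (3.5) exceeds $\kappa L$.*

(c) *If $\alpha=1$, then $\kappa\le155/156$.*

**THEOREM 3.3.** *Suppose that Assumption A holds and that $0<\beta\le\alpha/(\alpha+1)$. Suppose also that, as $\tau\downarrow0$, the measures $\tau^{-\beta}1\{w(t)\le\tau\}\,dt$ converge weakly on $[a,b]$ to a finite measure $\Pi\ne0$. If $\beta=\alpha/(\alpha+1)$, impose Assumption B and put $c=1$. Otherwise put $c=0$. Then*

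$$\lim_{n\to\infty}n^{2\beta/(1+\beta)}\rho_n=\Gamma(c,w_0,M)\in(0,\infty),\qquad dM=\frac{\beta z^{\beta-1}}{1+z}\,dz\,d\Pi(t).$$

*When $c=0$, the limit does not depend on $w_0$.*

*Remark 3.1.* The estimate that gives the upper bound is (5.5) below. It is a local polynomial fit, normalized by a trimmed version of $\hat\nu_n$, plus a bounded nonlinear correction on the scale $s_n$. The correction uses the residuals near $x$ and the counts in the region where $w$ is small.

*Remark 3.2.* Weights that come arbitrarily close to zero in every neighborhood of $x$ are not covered. The necessity of (3.4) is claimed only for $\alpha\le1$. For larger $\alpha$, the envelope $u$ of a density attaining $V$ may vanish at a zero of $w$, and our argument then does not apply.

## 4. Comparison of weights and estimates

Take $a=0$. For $w(t)=t^\gamma$ we have $D(\tau)=\tau^{1/\gamma}$ for small $\tau$. Theorem 3.2 applies if $\gamma<1+1/\alpha$. Otherwise Theorem 3.3 applies, with $\beta=1/\gamma$ and $\Pi$ the unit mass at $0$. This gives the first three rows of Table 1.

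Table 1. Minimax risks on $[0,b]$.

| Weight | Order of $\rho_n$ | Informative observations in the limit | Constant |
|---|---|---|---|
| $t^\gamma$, $0<\gamma<1+1/\alpha$ | $n^{-2\alpha/(2\alpha+1)}$ | Gaussian | $\kappa L$ |
| $t^\gamma$, $\gamma=1+1/\alpha$ | $n^{-2\alpha/(2\alpha+1)}$ | Gaussian and Poisson | Theorem 3.3, $c=1$ |
| $t^\gamma$, $\gamma>1+1/\alpha$ | $n^{-2/(\gamma+1)}$ | Poisson | Theorem 3.3, $c=0$ |
| $e^{-1/t}$ | $(\log n)^{-2}$ | none | (4.1) |

Length bias belongs to the first row for every $\alpha$. Area bias ($\gamma=2$) with $\alpha=1$ belongs to the second row, and its constant exceeds $\kappa L$.

For the last row take $s_n=1/\log n$. At $t=vs_n$ we have $z_n(t)=n^{1-1/v}/\log n$. Hence $M$ is the unit mass at $(0,0)$, and $c=0$. The Poisson intensity vanishes, and $\vartheta$ ranges over an interval of length $p(u(0)-l(0))$. Therefore

$$\lim_{n\to\infty}(\log n)^2\rho_n=\frac14\sup_{\xi\in\Theta}p^2[u(0)-l(0)]^2. \tag{4.1}$$

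For $\alpha\le1$ this equals $\frac14p_*^2\min(2Cx^\alpha,\,p_*+Cx^\alpha)^2$, where $p_*$ solves $\int_0^b(p_*-C|t-x|^\alpha)_+\,dt=1$.

The term $\Gamma_\infty$ also occurs. On $[0,1]$ let $w=2^{-2^j}$ on $(1/(j+1)!,\,1/j!]$ for $j\ge1$. Take $n=j\cdot j!\,2^{2^j}$ and $s_n=1/(j!\sqrt j)$. On the $j$th interval $z_n=\sqrt j$, and this interval contributes mass $1+o(1)$ to $M_n$. The intervals to its left contribute $O(j^{-1/2})$, and those to its right contribute $o(1)$ by (2.2). Along these sample sizes, $c=0$ and $s_n^{-2}\rho_n\to\sup_\Theta p^2\mu\,u(0)$.

Under the conditions of Wu and Mao, the best estimate of the form (1.2) has asymptotic efficiency exactly $\kappa$. When $w$ vanishes, the loss can be much larger. Let $w(t)=t^\gamma$, let $f$ be uniform, let $K$ be bounded with compact support, and let $h\to0$. For fixed $\epsilon>0$, the event that exactly one observation has $w(X_i)\le\epsilon/n$ has probability of order $n^{-1/\gamma}$. On this event $\hat\nu_n\ge1/\epsilon$, so the conditional mean of $|\hat f_n(x)|$ is $O(\epsilon)$. Taking $\epsilon$ small shows that the risk is at least of order $n^{-1/\gamma}$. Such an estimate therefore misses the minimax rate whenever $\gamma>1+1/(2\alpha)$.

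## 5. Proofs

We begin with a lemma on the limit problem. It shows that $\Gamma_0$ is nearly attained, for all parameters at once, by an estimate that can be transferred to the sample. We repeatedly use the fact that the total variation distance between two Poisson process laws is at most the $L_1$ distance between their intensities.

Fix $z_0\ge1$ with $M\{z=z_0\}=0$, and put

$$\vartheta_0(g,\eta)=c\,g(0)-p\int_{\{z\le z_0\}}\eta\,d\Lambda.$$

Define $\hat Q\in\mathcal P$ and, for bounded intervals $B$, the residuals $Z(B)$ by

$$\int_{-1}^1Q\hat Qw_0=Y(Q1_{[-1,1]})\quad(Q\in\mathcal P),\qquad Z(B)=Y(1_B)-\int_B\hat Qw_0.$$

A *correction* is a bounded continuous function $H$ of finitely many residuals $Z(B)$ and counts $N(S)$. Here the sets $S\subset[0,z_0]\times[a,b]$ are rectangles whose boundaries in $\mathcal X$ are $M$-null. Let

$$\mathcal R(H,\xi)=\sup_{g,\eta}E[c\hat Q(0)+H(Z,N)-\vartheta_0]^2,$$

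where the supremum is over all pairs, local or not. The risk is unchanged when an element of $\mathcal P$ is added to $g$.

**LEMMA 5.1.** *For each correction $H$, the function $\mathcal R(H,\cdot)$ is upper semicontinuous on $\Theta$. For each $\xi\in\Theta$, $\inf_H\mathcal R(H,\xi)\le\Gamma_0(\xi)$.*

PROOF. Let $\xi_j\to\xi$, and choose nearly maximizing pairs $(g_j,\eta_j)$ with $|g_j(v)|\le C|v|^\alpha$. Along a subsequence they converge weak* on bounded sets to a pair allowed at $\xi$. The finitely many statistics involved then converge in law, and the errors have bounded fourth moments. This proves the first assertion.

For the second, suppose first that $p=0$, so that $Y$ has no noise. Consider the intervals $B_j=[2j\delta,(2j+1)\delta]$, $0\le j<\alpha$. The $w_0$-mean of a polynomial over $B_j$ is its value at some point of $B_j$. By Lagrange interpolation, $|Q(0)|$ is at most a constant times the largest absolute mean, with a constant independent of $\delta$. Hence some linear combination of the means, with bounded coefficients, equals $Q(0)$ for all $Q\in\mathcal P$. Applied to $g-\hat Q$, this combination is a function of the $Z(B_j)$ and equals $g(0)-\hat Q(0)+O(\delta^\alpha)$. The residuals are bounded in this case, so multiplying by $c$ and truncating gives a correction with arbitrarily small risk.

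Now let $p>0$ and $\epsilon>0$, and fix a norm on $\mathcal P$.

*Step 1: bounded polynomial part.* For $A\ge1$ and $\|Q\|\le A$ we have $|\vartheta_0|\le c_1A$, with $c_1$ independent of $A$. We construct a continuous function $H_0$ of finitely many $Y(1_B)$ and $N(S)$ such that $|H_0|\le c_1A$ and

$$E(H_0-\vartheta_0)^2\le\Gamma_0(\xi)+\epsilon\qquad\text{whenever }\|Q\|\le A. \tag{5.1}$$

Choose $v_0$ such that $|Q(v)|\le C|v|^\alpha$ for $|v|\ge v_0$ and $\|Q\|\le A$. Partition $[-v_0,v_0]$ into intervals $B$, and $[0,z_0]\times[a,b]$ into rectangles $S$ as above, all of diameter at most $\delta$. Rectangles of $\Lambda$-measure zero can be ignored.

To $(g,\eta)$ attach two pairs, both equal to $(0,u)$ outside the partitioned regions. The *step pair* replaces $g$ and $\eta$ on each cell by their means with respect to $w_0\,dv$ and $\Lambda$. The *starred pair* is

$$g^*=Q+\theta_BC|v|^\alpha\ \text{ on }B,\qquad \eta^*=l+\theta_S(u-l)\ \text{ on }S,$$

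where $\theta_B\in[-1,1]$ and $\theta_S\in[0,1]$ are chosen to preserve those means. The following statements hold uniformly in $(g,\eta)$ as $\delta\to0$.

(i) The starred pair is local and has the same $\vartheta_0$ as $(g,\eta)$. On starred pairs, $\vartheta-\vartheta_0$ is a known constant.

(ii) The laws of $(Y,N)$ under the starred pair and the step pair are at total variation distance $o(1)$. This holds because $Q$, $|v|^\alpha$, $l$ and $u$ are equicontinuous on the partitioned regions.

(iii) The cell statistics $Y(1_B)$ and $N(S)$ are sufficient for the family of step pairs. Their laws under the step pair and under $(g,\eta)$ are at distance $O(\delta)$. Indeed, the Gaussian means agree, and $z$ varies by at most $\delta$ on each $S$.

Take any finite set of pairs with $\|Q\|\le A$. By (i) and the minimax theorem for a finite parameter set, some estimate bounded by $c_1A$ has risk at most $\Gamma_0(\xi)+\epsilon/4$ at the corresponding starred pairs. Take its conditional expectation given the cell statistics in the step model. By (ii) and (iii), the result has risk at most $\Gamma_0(\xi)+\epsilon/2$ at the original pairs, for a $\delta$ that does not depend on the finite set.

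Fix this $\delta$. The means of the cell statistics, together with $\vartheta_0$, range over a bounded subset of a Euclidean space. The risks of all estimates bounded by $c_1A$ are equicontinuous functions of this vector. Choosing the finite set to be a fine net therefore extends the bound, with $3\epsilon/4$, to all pairs with $\|Q\|\le A$. Finally, the densities of the cell statistics have a common integrable majorant, so the estimate can be approximated by a continuous one. This proves (5.1).

*Step 2: arbitrary polynomial part.* We use the standard splitting of a Gaussian observation. Let $W$ be an independent copy of the noise in $Y$. Take a new $\delta\in(0,1)$ and put $\sigma=(1+\delta^2)^{1/2}$. The processes $Y_1=Y+W/\delta$ and $Y_2=Y-\delta W$ are independent. Let $\hat Q_1$ be the polynomial fitted to $Y_1$. Then $E\|\hat Q_1-Q\|^4=O(\delta^{-4})$ uniformly in $g$.

Given $Y_1$, the process

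$$\tilde Y(\varphi)=\sigma^{-1}\Big[Y_2(\varphi)-\int\varphi\hat Q_1w_0\Big]$$

follows the original model with the allowed drift $\tilde g=(g-\hat Q_1)/\sigma$. The estimate $c\hat Q_1(0)+H_0(\tilde Y,N)$ has error

$$[H_0(\tilde Y,N)-\vartheta_0(\tilde g,\eta)]-c(\sigma-1)\tilde g(0).$$

The last term has $L_2$ norm $O(\delta)$. On $\{\|\hat Q_1-Q\|\le A\}$, (5.1) applies conditionally to the bracket. On the complement, the bracket is at most $2c_1\|\hat Q_1-Q\|$ in absolute value, and it contributes $O(\delta^{-4}A^{-2})$ to the mean square.

Choose $\delta$ small and then $A$ large. The risk is then at most $\Gamma_0(\xi)+2\epsilon$ for all pairs. Averaging over $W$ does not increase the risk. The averaged estimate has the form $c\hat Q(0)+H(Z,N)$ with a correction $H$, because $\sigma\tilde Y(1_B)-Z(B)$ depends only on $W$. □

PROOF OF THEOREM 3.1. Write $\Gamma=\Gamma(c,w_0,M)$.

*Lower bound.* Fix $f\in\mathcal F$ and let $\xi=(P,\mu)=(P_f,\mu_f)$. If $p=0$, then $Y$ determines $g(0)$ and $\Gamma_0(\xi)=\Gamma_\infty(\xi)=0$. So assume that $p>0$.

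Fix a prior on finitely many local pairs $(g_j,\eta_j)$, where $g_j$ has polynomial part $Q_j$. Its Bayes risk is continuous under changes of the laws in total variation and changes of the values of $\vartheta$. We may therefore assume that the $\eta_j$ are continuous and equal to $u$ for $z\ge z_0$, for some $z_0$. Fix also an independent prior on finitely many real numbers $y$.

Let $0<\lambda<1$. For each of $\varphi=f,P,p,u,\eta_j$ write $\bar\varphi=\lambda\varphi+(1-\lambda)/(b-a)$, and put

$$\bar\mu=\int_a^b w\bar f,\qquad J=\int_{\{z=\infty\}}\bar u\,dM.$$

Choose $v_0$ such that $g_j(v)=0$ and $|Q_j(v)|\le\frac12(1-\lambda)C|v|^\alpha$ for $|v|\ge v_0$ and all $j$. Choose $\epsilon_n\to0$ with $ns_n^2\epsilon_n\to\infty$. Choose $k_n\to\infty$ so slowly that the restriction of $M_n$ to $\{z>k_n\}$ converges weakly to the restriction of $M$ to $\{z=\infty\}$. Consider the subsets of $[a,b]$

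$$A_1=\{|t-x|\le v_0h_n\},\qquad A_2=\{z_n\le z_0\},\qquad A_3=\{z_n>k_n,\ w\le\epsilon_n\}.$$

Their measures tend to zero. For large $n$ they are disjoint, and $A_2\cup A_3$ avoids a fixed neighborhood of $x$. By (2.2),

$$s_n^{-1}\int_{A_3}\frac{\bar u(t)}{z_n(t)}\,dt\to J. \tag{5.2}$$

Define

$$F_{j,y}(t)=\begin{cases}\bar P(t)+\lambda e_ng_j((t-x)/h_n),&t\in A_1,\\ \bar\eta_j(z_n(t),t),&t\in A_2,\\ \bar u(t)(1+y/z_n(t)),&t\in A_3,\\ \bar f(t),&\text{otherwise.}\end{cases}$$

Let $F_0$ be the same function with $(g_j,\eta_j,y)$ replaced by $(0,u,0)$. For large $n$ these functions are bounded away from zero and infinity, and their integrals tend to one. The function $F_{j,y}$ differs from the polynomial $\bar P(t)+\lambda e_nQ_j((t-x)/h_n)$ by at most $[\frac12(1+\lambda)+o(1)]C|t-x|^\alpha$. Hence $f_{j,y}=F_{j,y}/\int F_{j,y}$ belongs to $\mathcal F$ for large $n$. By (2.1) and (5.2),

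$$\frac{f_{j,y}(x)-\bar p/\int F_0}{s_n}\to\lambda c\,g_j(0)+\lambda\bar p\int(u-\eta_j)\,d\Lambda-\bar pJy. \tag{5.3}$$

Let $E_0$ refer to the sampling density proportional to $wF_0$. Put $\zeta=F_{j,y}/F_0-1$, and let $\zeta^{(1)}_j$, $\zeta^{(2)}_j$ and $\zeta^{(3)}_y$ be its parts on $A_1$, $A_2$ and $A_3$. The first and third parts tend to zero uniformly, and

$$nE_0\zeta_j^{(1)}\zeta_{j'}^{(1)}\to\frac{\lambda^2}{\bar p\bar\mu}\int g_jg_{j'}w_0,\qquad nE_0\zeta_y^{(3)}\zeta_{y'}^{(3)}\to\frac{yy'J}{\bar\mu}.$$

For continuous $\varphi$ vanishing on $\{z\ge z_0\}$,

$$nE_0\varphi(z_n(X_1),X_1)\to\bar\mu^{-1}\int\varphi z\bar u\,d\Lambda.$$

Thus $nE_0\zeta^2=O(1)$. The support of $\zeta$ has probability $o(1)$, so the Cauchy–Schwarz inequality gives $n(E_0\zeta)^2\to0$. The log likelihood ratio is therefore

$$\sum_{i=1}^n\log(1+\zeta(X_i))-nE_0\zeta+o(1). \tag{5.4}$$

Expand the logarithm to second order on $A_1$ and $A_3$, and apply Lemma 2.2. The variables (5.4) converge jointly to the log likelihood ratios of the experiment with three independent observations:

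- the process $Y$ with drift $\lambda g_j$ and variance factor $\bar p\bar\mu$;
- a Poisson process on $\{z\le z_0\}$ with intensity $\bar\mu^{-1}z\bar\eta_j\,d\Lambda$;
- a normal variable with mean $y(J/\bar\mu)^{1/2}$ and variance one.

For prior weights $\pi_i$, likelihood ratios $\ell_i$ and targets $\vartheta_i$, the Bayes risk is $E_0\min_d\sum_i\pi_i\ell_i(d-\vartheta_i)^2$. The integrand is nonnegative and continuous in the $\ell_i$ and $\vartheta_i$. Hence $\liminf s_n^{-2}\rho_n$ is at least the Bayes risk for the right side of (5.3) in the limit experiment.

By independence, this Bayes risk is the sum of those for the part depending on $j$ and the part depending on $y$. Over finite priors for $y$, the latter has supremum $\bar p^2\bar\mu J$, the minimax risk for an unrestricted normal mean. Let $\lambda\to1$, and take the supremum over the priors and over $f$. This gives $\liminf s_n^{-2}\rho_n\ge\Gamma$.

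*Upper bound.* Given $\epsilon>0$, choose $z_0\ge1$ with $M\{z=z_0\}=0$ so large that

$$p^2\mu(1+z_0^{-1})\int_{\{z\ge z_0\}}u\,dM\le\Gamma_\infty(\xi)+\epsilon\qquad\text{for all }\xi\in\Theta.$$

Define

$$\hat\nu=\frac1n\sum_{i=1}^n\frac{1\{z_n(X_i)>z_0\}}{w(X_i)},\qquad\hat\mu=\min(1/\hat\nu,\ 2\sup w),\qquad K_n(\varphi)=\frac1{nh_n}\sum_{i=1}^n\varphi\Big(\frac{X_i-x}{h_n}\Big).$$

Let $\hat q\in\mathcal P$ solve $\int_{-1}^1Q\hat qw_n=K_n(Q1_{[-1,1]})$ for all $Q\in\mathcal P$, and put

$$\hat P(t)=\hat\mu\,\hat q\Big(\frac{t-x}{h_n}\Big),\qquad Z_n(B)=\frac{\hat\mu}{e_n}\Big[K_n(1_B)-\int_B\hat qw_n\Big].$$

Let $N_n(S)$ be the number of $i$ with $(z_n(X_i),X_i)\in S$.

We first describe these statistics under an arbitrary sequence $f_n\in\mathcal F$, with parameters $(P_n,\mu_n)$. Put $g_n(v)=(f_n-P_n)(x+h_nv)/e_n$. Passing to a subsequence, we may assume that:

- $(P_n,\mu_n)\to\xi=(P,\mu)\in\Theta$;
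- $g_nw_n\to gw_0$ weak* on bounded intervals, where $|g(v)|\le C|v|^\alpha$;
- the measures obtained by inserting the factor $f_n(t)$ in (2.1) converge weakly to $\eta\,dM$, where $l\le\eta\le u$.

Set

$$Y_n(\varphi)=\frac1{e_n}\Big[\mu_nK_n(\varphi)-\int\varphi(v)P_n(x+h_nv)w_n(v)\,dv\Big],\qquad U_n=\frac{\mu_n(\hat\nu-E\hat\nu)}{s_n}.$$

The means and covariances of $Y_n$ converge to those of $Y$ with drift $g$, and its centered summands are $O(e_n)$. The means of the counts $N_n(S)$ converge to $\mu^{-1}\int_Sz\eta\,d\Lambda$. The variable $U_n$ is the centered sum of the bounded terms $\mu_n1\{z_n(X_i)>z_0\}/z_n(X_i)$, and

$$\limsup EU_n^2\le\limsup\mu_n\int_{\{z_n>z_0\}}\frac{f_n(t)}{s_nz_n(t)}\,dt\le\mu(1+z_0^{-1})\int_{\{z\ge z_0\}}u\,dM.$$

Both $Y_n(\varphi)$ and $U_n$ have bounded fourth moments.

By (2.2), the observations near $x$ contribute $o_P(1)$ to $U_n$. Apart from these, $Y_n$, $N_n$ and $U_n$ are formed from disjoint sets. Lemma 2.2 applies because $ne_n^2\to\infty$ and $ns_n^2\to\infty$. Along a further subsequence, the finitely many statistics that we use therefore converge jointly to those of $(Y,N,U)$, where $U$ has mean zero and is independent of $(Y,N)$.

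The polynomial $\hat Q_n=[\mu_n\hat q-P_n(x+h_n\cdot)]/e_n$ is the fit to $Y_n$ with weight $w_n$. It converges jointly with these statistics to $\hat Q$ and has bounded fourth moments. Also,

$$\mu_n\hat\nu=1-s_nb_n+s_nU_n,\qquad b_n=s_n^{-1}\int_{\{z_n\le z_0\}}f_n\to\int_{\{z\le z_0\}}\eta\,d\Lambda.$$

The truncation in $\hat\mu$ makes $|\hat\mu-\mu_n|$ at most a constant times $|\hat\nu-1/\mu_n|$. Since

$$\hat P(t)=(\hat\mu/\mu_n)\big[P_n(t)+e_n\hat Q_n((t-x)/h_n)\big],$$

it follows that $(\hat P,\hat\mu)\to\xi$ in probability and that $Z_n$ converges jointly with the other statistics to $Z$. Furthermore,

$$\frac{\hat P(x)-f_n(x)}{s_n}=c\hat Q_n(0)+pb_n-pU_n+o_P(1),$$

and the left side has bounded fourth moments. In particular $\rho_n=O(s_n^2)$, so $\Gamma<\infty$ by the lower bound.

The function $\Gamma_\infty$ is continuous. By Lemma 5.1 and compactness, there are finitely many corrections $H_i$ such that the relatively open sets

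$$\Theta_i=\{\xi\in\Theta:\mathcal R(H_i,\xi)+\Gamma_\infty(\xi)<\Gamma+\epsilon\}$$

cover $\Theta$. Let $\chi_i$ be a subordinate continuous partition of unity, extended to bounded continuous functions on $\mathcal P\times\mathbb R$. Our estimate is

$$T_n=\hat P(x)+s_n\sum_i\chi_i(\hat P,\hat\mu)H_i(Z_n,N_n). \tag{5.5}$$

Along the subsequence above, $(T_n-f_n(x))/s_n$ has bounded fourth moments. Since $g(0)=0$, it converges in law to

$$\sum_i\chi_i(\xi)\big[c\hat Q(0)+H_i(Z,N)-\vartheta_0(g,\eta)\big]-pU.$$

By convexity and the independence of $U$, its second moment tends to a limit that is at most

$$\sum_i\chi_i(\xi)\mathcal R(H_i,\xi)+\Gamma_\infty(\xi)+\epsilon\le\Gamma+2\epsilon.$$

The sequence $f_n$ was arbitrary, so $\limsup s_n^{-2}\rho_n\le\Gamma$.

*Positivity.* Let $G(\xi)$ be the supremum of the Bayes risks for $g(0)$ based on $Y$ alone, over finite priors on drifts of bounded support. It is finite, as the estimate $\hat Q(0)$ shows. If $p>0$, a prior on the two drifts $0$ and $(1-C|v|^\alpha)_+$ shows that $G(\xi)>0$. Clearly $\Gamma_0\ge c^2G$. We claim that

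$$\Gamma_0(\xi)+\Gamma_\infty(\xi)>c^2G(\xi)\qquad\text{if }M\ne0\text{ and }u>0\text{ on }[a,b]. \tag{5.6}$$

If $M\{z=\infty\}>0$, then $\Gamma_\infty(\xi)>0$. Otherwise $\Lambda\{z\le z_0\}>0$ for some $z_0$, and $l<u$ on the support of $M$. The choices $\eta=u$ and $\eta=(l+u)/2$ on $\{z\le z_0\}$ give equivalent Poisson laws and different values of the second term of (3.1). A prior on these two choices has positive Bayes risk. Bayes risks add under independent priors on $g$ and $\eta$, which proves (5.6).

Taking $f$ uniform now shows that $\Gamma>0$ if $c>0$ or $M\ne0$. The last assertion of the theorem follows from Lemma 2.1(b). □

PROOF OF THEOREM 3.2. With $w_0$ as in (2.3), the map $g\mapsto\lambda g(\cdot/\sigma)$ carries the Gaussian problem with constants $(C,p\mu)$ to the one with constants $(\lambda\sigma^{-\alpha}C,\lambda^2\sigma p\mu)$. It multiplies risks by $\lambda^2$. Multiplying $w_0$ and $p\mu$ by a common factor leaves the problem unchanged. Hence

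$$G(\xi)=\kappa\,\frac{C^{2/(2\alpha+1)}}{2\alpha+1}\Big(\frac{2\alpha p\mu}I\Big)^{2\alpha/(2\alpha+1)} \tag{5.7}$$

for a constant $\kappa$ depending only on $\alpha$ and $w_+/w_-$. In particular $\sup_\Theta G=\kappa L$.

If $\alpha\le1$, replace each drift $g$ by the even drift $[w_+g(|v|)+w_-g(-|v|)]/(w_++w_-)$. This preserves the constraint, the value $g(0)$, and the joint law of the $Y(\varphi)$ with even $\varphi$. These statistics are sufficient for even drifts, so the replacement cannot decrease a Bayes risk. The problem with even drifts involves $w_0$ only through $w_++w_-$. Thus $\kappa$ depends only on $\alpha$.

*Condition (3.4).* For any $s_n$, put $\tau_n=1/(ns_n)$. Fubini's theorem gives

$$\Psi_n(s_n)=\int_0^\infty\frac{D(z\tau_n)}{s_n(1+z)^2}\,dz\ge\frac{D(\tau_n)}{2s_n}. \tag{5.8}$$

Take $s_n=e_n$, so that $s_n=\tau_n^{\alpha/(\alpha+1)}$. By dominated convergence, (3.4) implies $\Psi_n(e_n)\to0$. The converse follows from the inequality in (5.8), since $D$ is monotone and $\tau_{n+1}/\tau_n\to1$. Under (3.4), $e_n$ is therefore a scale with limit $(1,w_0,0)$, and Theorem 3.1 gives (3.5).

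Suppose that $\alpha\le1$ and that (3.4) fails. Along a subsequence, either $\Psi_n(e_n)\to\infty$, or $e_n$ is a scale with $M\ne0$. In the first case $d_n/e_n\to\infty$, because $\Psi_n(\lambda s)\ge\lambda^{-2}\Psi_n(s)$ for $\lambda\ge1$. Then $\rho_n/e_n^2\to\infty$ by Theorem 3.1. In the second case choose $\xi$ with $p\mu=V$. Here $u\ge p>0$, so (5.6) gives $\Gamma>\kappa L$.

*The bound $\kappa\ge4/5$.* The functional in (3.3) is differentiable and coercive. Let $Q_*$ be a minimizer, and put

$$g_*=\operatorname{sgn}(Q_*)(|Q_*|-|v|^\alpha)_+,\qquad V_*=\int|g_*||v|^\alpha w_0.$$

The first order conditions give $\int g_*v^jw_0=0$ for $1\le j<\alpha$. Hence $\int g_*w_0=\int g_*Q_*w_0=I+V_*$. Rescaling $v$ shows that

$$\int(|Q_*|-\lambda|v|^\alpha)_+^2w_0\ge\lambda^{-1/\alpha}I,$$

with equality at $\lambda=1$. Differentiating there gives $I=2\alpha V_*$.

By (5.7) we may compute $\kappa$ in the problem with $C=1$ and $p\mu=V_*$. There $G=\kappa b_0$, where $b_0=1/(2\alpha+1)$. The drifts $\theta g_*$, $|\theta|\le1$, have bounded support and form a bounded normal mean problem with variance $V_*/I=1/(2\alpha)$.

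Donoho *et al.* (1990) showed that the minimax risk for a normal mean in $[-1,1]$, with variance $\sigma^2$, is at least $\frac45\sigma^2/(1+\sigma^2)$. Here this bound is $\frac45b_0$. That minimax risk is also the supremum of the Bayes risks over finite priors, so $\kappa\ge4/5$.

*The bound $\kappa<1$.* The linear estimate $T_0=Y(g_*)/(I+V_*)$ has variance $b_0-b_0^2$. At $g=Q+r$ its bias is $b_0\theta$, where $\theta=V_*^{-1}\int g_*rw_0\in[-1,1]$.

Let $\psi$ be a bounded function that vanishes almost everywhere outside $\{g_*>0\}$ and satisfies

$$\int\psi Qw_0=0\quad(Q\in\mathcal P),\qquad\int\psi|v|^\alpha w_0=1.$$

The normal variable $X=Y(\psi)$ has mean $m=\int\psi rw_0$ and a fixed variance $q$. Since $g_*=Q_*-|v|^\alpha$ where $g_*>0$, we have $\operatorname{Cov}(T_0,X)=-b_0$. Gaussian integration by parts gives, for each of the two functions $H$ used below,

$$E[T_0+\epsilon H(X)-g(0)]^2=b_0-b_0^2(1-\theta^2)+2\epsilon b_0E[\theta H(X)-H'(X)]+\epsilon^2EH^2(X). \tag{5.9}$$

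Choose $\delta>0$ with $g_*\ge1/2$ on $[0,\delta]$. Take $\psi$ proportional to the residual of $v^\alpha$ after projection on $\mathcal P$ in $L_2[0,\delta]$. The inequalities

$$V_*(1\mp\theta)\ge\frac12\int_0^\delta(v^\alpha\mp r)w_0$$

show that $|1\mp m|\le c_2(1\mp\theta)$ for a constant $c_2$. For $H(X)=-\sin\pi X$,

$$E[\theta H(X)-H'(X)]=e^{-\pi^2q/2}(\pi\cos\pi m-\theta\sin\pi m).$$

This is below a negative constant when $|\theta|$ is close enough to one. For the remaining values of $\theta$, the term $-b_0^2(1-\theta^2)$ is below a negative constant. For small $\epsilon>0$, the supremum of (5.9) is therefore less than $b_0$. Every Bayes risk is at most this supremum, so $\kappa<1$.

*The case $\alpha=1$.* Normalize $w_++w_-=1$. Then $g_*=(1-|v|)_+$, $V_*=1/6$ and $b_0=1/3$. Take $\psi=(12|v|-6)1_{[-1,1]}$, for which $q=2$. We have

$$|\theta+m|\le\int_0^16v^2\,dv=2,\qquad|\theta-m|\le\int_0^1|12-18v|\,v\,dv=\frac{16}9,$$

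so $|\theta|+|m|\le2$. For $H(X)=X^3-3X$,

$$E[\theta H-H']=\theta(m^3+3m)-3m^2-3\le(|m|-1)^3-2,$$

$$EH^2=(m^3+3m)^2+18(m^2+1)^2+72m^2+48.$$

The last expression is increasing and convex in $|m|$. It equals $208$ at $|m|=1$ and $982$ at $|m|=2$.

Take $\epsilon=1/312$. For $|m|\le1$, (5.9) is at most

$$\frac13-\frac{4\epsilon}3+208\epsilon^2=\frac{155}{468}.$$

For $|m|=1+t$ with $0\le t\le1$, we have $1-\theta^2\ge t$. Then (5.9) is at most

$$\frac{155}{468}+t\Big(-\frac19+\frac{2\epsilon}3+774\epsilon^2\Big)\le\frac{155}{468}.$$

Dividing by $b_0=1/3$ gives $\kappa\le155/156$. □

PROOF OF THEOREM 3.3. Take $s_n=n^{-\beta/(1+\beta)}$ and $\tau_n=1/(ns_n)$. Then $s_n=\tau_n^\beta$ and $e_n/s_n\to c$. For each $z_0>0$, the $t$-marginal of $(1+z)\,dM_n$ on $\{z\le z_0\}$ is $\tau_n^{-\beta}1\{w\le z_0\tau_n\}\,dt$, which converges weakly to $z_0^\beta\Pi$. Hence $M_n\to M$ vaguely on $\{z<\infty\}$.

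Since $D(\tau)=O(\tau^\beta)$ and $\beta<1$, dominated convergence in (5.8) gives

$$M_n(\mathcal X)\to\Pi([a,b])\int_0^\infty\frac{z^\beta}{(1+z)^2}\,dz=M(\mathcal X).$$

Thus $M_n\to M$ weakly on $\mathcal X$.

If $c=1$, Assumption B gives the convergence of $w_n$, and Theorem 3.1 applies. If $c=0$, then $\vartheta$ does not involve $g$, and replacing every drift by zero cannot decrease a Bayes risk. So $\Gamma(0,w_0,M)$ does not depend on $w_0$. Theorem 3.1 then gives the same limit along every subsequence on which $w_n$ converges weak*, which completes the proof. □
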